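# Reparametrization of feasible sets under a local error bound: stratified constant rank and analytic constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani, da Rosa and Secchin proved that their constrained constant rank condition (C-CRSC) implies the local error bound property (LEB) and permits a reparametrization of the feasible set in which the Mangasarian-Fromovitz constraint qualification (MFCQ) holds. We extend this theorem by assuming only LEB. For $\mathcal C^1$ constraints, LEB is equivalent to a constant rank condition strictly weaker than C-CRSC. It yields a canonical reparametrization, which satisfies MFCQ at the reference point whenever some reparametrization does. For real analytic constraints satisfying LEB, the feasible set is locally the closure of an open subset of a manifold defined by some of the constraints. The canonical reparametrization then satisfies MFCQ exactly at the nearby feasible points where the tangent cone has the same dimension as the feasible set, and the other points form a set of codimension at least two. In particular, if a set has some description satisfying MFCQ at a point, then every analytic description of it satisfying LEB there can be reduced to MFCQ. The analytic results fail for $\mathcal C^\infty$ constraints.

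## 1 Introduction

Let $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be $\mathcal C^1$ functions. Our subject is the feasible set $\Omega$ of the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0. \tag{NLP}$$

A description of $\Omega$ may violate MFCQ merely because it is redundant. Lu [12] and Minchenko [13] showed that, under constraint qualifications (CQs) of constant rank type, MFCQ can be restored by deleting constraints and turning inequalities into equalities. Andreani, da Rosa and Secchin [2] made this possibility into a CQ, called *MFCQ-reducible*. They also relaxed the constant rank of the subspace component condition (CRSC) of [6] to *constrained CRSC* (C-CRSC), and proved that C-CRSC implies both MFCQ-reducible and LEB. The recent preprint [3] describes C-CRSC as the weakest known CQ that guarantees such a reduction.

We ask what can be proved when C-CRSC is replaced by LEB itself. The reduction cannot survive at every point.

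**Example 1.** *Let $\Omega=\{x\in\mathbb R^2\mid -x_1\le0,\ x_1-x_2^2\le 0\}$. Moving $x_1$ into the interval $[0,x_2^2]$ shows that LEB holds. The set is two-dimensional, but its tangent cone at the origin is a line. Hence no description of $\Omega$ satisfies MFCQ at the origin. At all other feasible points MFCQ holds.*

Our main result, Theorem 4, says that for real analytic constraints satisfying LEB this loss of dimension is the only obstruction. Near the reference point, a fixed set of inequalities behaves as equalities and defines, together with $h$, a manifold. The feasible points at which the other inequalities are strict are dense in $\Omega$. One reparametrization satisfies MFCQ at every nearby point where the tangent cone has the dimension of $\Omega$, and the remaining points have codimension at least two. No rank hypothesis is imposed.

The proof rests on two results for $\mathcal C^1$ constraints. Theorem 2 shows that LEB is *equivalent* to a constant rank condition, which we call stratified CRSC. Theorem 3 constructs the reparametrization. Together they recover the conclusions of [2] under C-CRSC (Corollary 1).

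For systems of equations, Behling and Iusem [7] proved that LEB makes the solution set a manifold on which the Jacobian has constant rank. Theorems 2 and 4 are counterparts of their result for inequalities. For constraints with locally Lipschitz derivatives, LEB is known to be equivalent to relaxed quasinormality and to a Polyak-Łojasiewicz inequality [5]. Those conditions involve the sizes of the constraint violations, rather than ranks. Isolating the inequalities that vanish on the whole feasible set is a classical device of convex programming [1, 10], and it is carried out for nonconvex conic problems under CRSC in [4]. The iteration in Lemma 1 adapts Newton methods of Ben-Israel [8] and Robinson [15].

Section 2 collects definitions and standard facts. Section 3 treats stratified CRSC, and section 4 the canonical reparametrization. Analytic constraints are studied in section 5. Section 6 concludes.

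**Notation:** Norms are Euclidean, $B_\delta(x)$ is an open ball, $d(x,X)$ is the distance from $x$ to $X$, and $C^\circ$ is the polar of a cone $C$. A subscript $I$ selects the components, or the rows, indexed by $I$. Vectors indexed by a subset are extended by zeros when needed. We write $\dim X$ for the largest dimension of a nonempty embedded $\mathcal C^1$ submanifold contained in $X$, with $\dim\emptyset=-1$, and $\dim_yX=\min_{\delta>0}\dim(X\cap B_\delta(y))$. For convex sets and for semianalytic sets [9] this is the usual dimension.

## 2 Preliminaries

We index equalities and inequalities by disjoint sets $E$ and $J$, and put

$$c=(h,g),\qquad K=\{0\}^m\times\mathbb R^p_-,\qquad v(x)=(h(x),g(x)_+).$$

Thus $\Omega=c^{-1}(K)$, and $v(x)$ is the projection of $c(x)$ onto $K^\circ=\mathbb R^m\times\mathbb R^p_+$.

For $y\in\Omega$, let $J(y)$ be the set of active inequalities, $T_\Omega(y)$ the tangent cone, and

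$$L_\Omega(y)=\{\xi\mid \nabla h(y)^\top\xi=0,\ \nabla g_{J(y)}(y)^\top\xi\le0\}$$

the linearized cone. We use the index sets

$$J_-(y)=\{j\in J(y)\mid \nabla g_j(y)^\top\xi=0\ \ \forall \xi\in L_\Omega(y)\},\qquad J_0(y)=\{j\in J\mid g_j=0\text{ on }\Omega\text{ near }y\}.$$

By Farkas' lemma, $j\in J_-(y)$ exactly when $j\in J(y)$ and $-\nabla g_j(y)\in L_\Omega(y)^\circ$.

**Definition 1.** *Let $y\in\Omega$.*

1. *MFCQ holds at $y$ if the gradients $\nabla h_i(y)$ are linearly independent and some $\xi$ satisfies $\nabla h(y)^\top\xi=0$ and $\nabla g_{J(y)}(y)^\top\xi<0$.*
2. *Abadie's CQ (ACQ) holds at $y$ if $T_\Omega(y)=L_\Omega(y)$.*
3. *LEB holds at $y$ if there is $\kappa>0$ such that $d(x,\Omega)\le\kappa\|v(x)\|$ for all $x$ near $y$.*
4. *A* reparametrization *of $\Omega$ around $y$ [2] is a system $\Omega'=\{x\mid c_{I}(x)=0,\ g_{J'}(x)\le0\}$ that coincides with $\Omega$ near $y$, where $I\subseteq E\cup J_-(y)$ and $J'\subseteq J\setminus I$. The point $y$ is* MFCQ-reducible *if some reparametrization around $y$ satisfies MFCQ at $y$.*
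5. *C-CRSC [2] holds at $y$ if there is $\mathcal I\subseteq E\cup J_-(y)$ such that:*
   - *(a) $\nabla c_{\mathcal I}$ has constant rank near $y$;*
   - *(b) for each $j\in\mathcal I\cap J$, $-\nabla g_j(y)$ is a combination of the columns of $\nabla c_{\mathcal I}(y)$ with nonnegative coefficients on $\mathcal I\cap J$;*
   - *(c) $\nabla c_{E\cup J_-(y)}$ has constant rank on $\{x\mid c_{\mathcal I}(x)=0\}$ near $y$.*

This is the result we extend. We do not use it in our proofs.

**Theorem 1** ([2, Theorem 10 and Corollary 4]). *If C-CRSC holds at $x^*\in\Omega$, then $J_-(x^*)\subseteq J_0(x^*)$, the point $x^*$ is MFCQ-reducible, and LEB holds at $x^*$.*

We use the following standard facts.

- **(F1)** MFCQ implies LEB, and LEB implies ACQ. Both MFCQ and LEB are *stable*: they persist at nearby feasible points.
- **(F2)** If a set $X$ is described near $y$ by $\mathcal C^1$ constraints satisfying MFCQ at $y$, with $q$ equalities, then $\dim T_X(y)=\dim_yX=n-q$.
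- **(F3)** (Moreau [14]) For a closed convex cone $C$, every vector is uniquely a sum of orthogonal vectors from $C$ and $C^\circ$. The two summands are its projections onto these cones.
- **(F4)** (Hoffman [11]) For each $(m+p)\times n$ matrix $A$ there is $H>0$ with the following property. For every $b\in K+\operatorname{range}A$, some $\xi$ satisfies $b+A\xi\in K$ and $\|\xi\|\le H\,d(b,K)$.

From now on we fix $x^*\in\Omega$. We discard the inequalities inactive at $x^*$, which play no role locally, so that $c(x^*)=0$. Let $A=\nabla c(x^*)^\top$ and $a_i=\nabla c_i(x^*)$, and put

$$\Lambda_0=\{\nu\in K^\circ\mid A^\top\nu=0\},\qquad\text{so that}\qquad \Lambda_0^\circ=K+\operatorname{range}A .$$

A subset $B$ of an index set $I$ is a *basis of $I$* if $\{a_i\}_{i\in B}$ is a basis of $\operatorname{span}\{a_i\}_{i\in I}$. Near $x^*$, the set $M_B=\{x\mid c_B(x)=0\}$ is then a manifold of dimension $n-|B|$.

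For each $\epsilon>0$ there is a ball around $x^*$ on which

$$\|\nabla c(x)^\top-A\|\le\epsilon\qquad\text{and}\qquad\|c(x)-c(y)-A(x-y)\|\le\epsilon\|x-y\|. \tag{1}$$

In each proof, $\epsilon$ is chosen small relative to finitely many constants that do not depend on it, such as $H$ and $\kappa$. The words "near $x^*$" refer to a ball chosen after $\epsilon$. As there are finitely many index sets, one choice serves all of them.

## 3 A stratified version of CRSC that is equivalent to LEB

### 3.1 The new condition

We call $S\subseteq J$ *balanced* if $S=\{j\in J\mid\nu_j>0\}$ for some $\nu\in\Lambda_0$. For each balanced $S$ we fix such a vector $\nu^S$, scaled so that $\nu^S_j\ge1$ for $j\in S$. The empty set is balanced, and $J_-(x^*)$ is the largest balanced set.

Put $J_\ge(x)=\{j\in J\mid g_j(x)\ge0\}$ and

$$Z=\{x\mid A^\top v(x)=0\}\supseteq\Omega,\qquad Z_S=\{x\in Z\mid J_\ge(x)=S\}.$$

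Explicitly, $Z_S$ consists of the solutions of

$$\nabla h(x^*)h(x)+\nabla g_S(x^*)g_S(x)=0,\qquad g_S(x)\ge0,\qquad g_{J\setminus S}(x)<0 .$$

Near $x^*$ the equation defines a $\mathcal C^1$ manifold, and $Z_S$ is the part of it selected by the inequalities.

**Definition 2.** *The* stratified CRSC *condition (S-CRSC) holds at $x^*$ if there is $\delta>0$ such that, for every balanced $S$,*

$$\operatorname{rank}\nabla c_{E\cup S}(x)=\operatorname{rank}\nabla c_{E\cup S}(x^*)\qquad\forall x\in Z_S\cap B_\delta(x^*).$$

We prove in section 4 that C-CRSC implies S-CRSC. The converse is false.

**Example 2** (S-CRSC does not imply C-CRSC). *In $\mathbb R^3$, take $x^*=0$ and*

$$g_1(x)=-x_1,\qquad g_2(x)=x_1+x_2x_3^2,\qquad g_3(x)=x_2 .$$

*The only nonempty balanced set is $S=\{1,2\}$. On $Z_S$ we have $x_2<0$ and $x_2x_3^2=g_1+g_2\ge0$, so $x_3=0$. There $\nabla g_2=-\nabla g_1$, and S-CRSC follows.*

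*However, $1\in J_-(x^*)$ and $g_1<0$ at the feasible points $(s^3,-s,s)$, $s>0$. Hence C-CRSC fails. Quasinormality [2, Definition 1] fails too, because $g_1$ and $g_2$ are both positive at $(-s^3/2,s,s)$.*

**Example 3** (testing $S=J_-(x^*)$ alone is not enough). *In $\mathbb R^2$, take $x^*=0$ and*

$$g_1(x)=-x_2,\qquad g_2(x)=x_2-x_1^2,\qquad g_3(x)=x_2(x_1^2-x_2).$$

*The set $\Omega$ is the union of the line $x_2=0$ and the parabola $x_2=x_1^2$. Here $J_-(x^*)=\{1,2,3\}$ and $Z_{\{1,2,3\}}=\{0\}$, so this rank test is passed.*

*The set $\{3\}$ is also balanced, since $\nabla g_3(0)=0$. For $s\neq0$, the point $(s,s^2/2)$ lies in $Z_{\{3\}}$ and has $\nabla g_3\ne0$. Thus S-CRSC fails, and so does LEB by Theorem 2 below.*

### 3.2 Equivalence with LEB

The set $Z$ satisfies an error bound without any CQ. To see this, let $P$ be the projection onto $\Lambda_0$ and define $\tilde c(x)=c(x)-P(c(x))$.

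**Lemma 1.**

1. *$Z=\{x\mid\tilde c(x)\in K\}$, and $\tilde c=c-v$ on $Z$.*
2. *The second inequality in (1) holds with $\tilde c$ in place of $c$.*
3. *For $x$ near $x^*$, $\ d(x,Z)\le 2H\,d(\tilde c(x),K)\le2H\|v(x)\|$.*

*Proof.* Write $r=P(c(x))$. If $x\in Z$, then $v(x)$ is the point of $K^\circ$ nearest to $c(x)$ and lies in $\Lambda_0\subseteq K^\circ$. Hence $r=v(x)$ and $\tilde c(x)=c(x)-v(x)\in K$. Conversely, if $\tilde c(x)\in K$, then $c(x)=\tilde c(x)+r$ is an orthogonal decomposition along $K$ and $K^\circ$. By (F3), $v(x)=r\in\Lambda_0$. This proves item 1.

Since $\Lambda_0\perp\operatorname{range}A$, we have $P(b+A\xi)=P(b)$ for all $b$ and $\xi$. Therefore $\tilde c(x)-Ax$ is the projection of $c(x)-Ax$ onto $\Lambda_0^\circ$. Projections are nonexpansive, so item 2 follows.

For item 3, first note that $c(x)-v(x)\in K$. This gives $d(\tilde c(x),K)\le\|v(x)-r\|$ and $r^\top v(x)\ge r^\top c(x)=\|r\|^2$. Hence $d(\tilde c(x),K)\le\|v(x)\|$.

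Now assume $\epsilon H\le1/2$ and put $x^0=x$. Given $x^k$, let $w_k=d(\tilde c(x^k),K)$. Since $\tilde c(x^k)\in K+\operatorname{range}A$, (F4) provides $\xi^k$ with

$$\tilde c(x^k)+A\xi^k\in K,\qquad\|\xi^k\|\le Hw_k .$$

Set $x^{k+1}=x^k+\xi^k$. By item 2, $w_{k+1}\le\epsilon\|\xi^k\|\le w_k/2$. Inductively, all iterates stay within $2Hw_0$ of $x$, and so within the ball of (1) when $x$ is near $x^*$. They converge to a point $z$ with $\tilde c(z)\in K$ and $\|z-x\|\le 2Hw_0$. □

We call $y\in Z$ *generic* if $J_\ge$ is constant on a neighbourhood of $y$ in $Z$.

**Lemma 2.** *Generic points are dense in $Z$. If $y$ is generic and near $x^*$, then $J_\ge(y)$ is balanced. Consequently, every point of $Z$ near $x^*$ lies in the closure of $Z_S$ for some balanced $S$.*

*Proof.* We have $J_\ge(x)\subseteq J_\ge(y)$ for $x$ close to $y$. So in any nonempty open subset of $Z$, a point minimizing $|J_\ge|$ is generic.

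Let $y$ be generic, and suppose that $S=J_\ge(y)$ is not balanced. Then some $\ell\in S$ lies in the support of no vector of $\Lambda_0$ supported in $E\cup S$; otherwise a sum of such vectors would balance $S$. By Farkas' lemma there is a unit vector $\xi$, depending only on $A$ and $S$, with

$$A_E\xi=0,\qquad A_S\xi\le0,\qquad a_\ell^\top\xi=-\gamma<0 .$$

By item 1 of Lemma 1, $\tilde c(y)$ vanishes on $E\cup S$ and is negative on $J\setminus S$. Hence $\tilde c(y)+tA\xi\in K$ for small $t>0$, and $d(\tilde c(y+t\xi),K)\le\epsilon t$. Lemma 1 gives $y_t\in Z$ with $\|y_t-y-t\xi\|\le2H\epsilon t\le t$. For small $\epsilon$,

$$\min\{g_\ell(y_t),0\}=\tilde c_\ell(y_t)\le-\gamma t+2H\|A\|\epsilon t+2\epsilon t<0 .$$

Since $y_t\to y$, this contradicts genericity. The last assertion follows because there are finitely many sets $S$. □

**Lemma 3.** *Let $I$ be an index set, and let $\sigma$ be the least positive singular value of $A_I$, with $\sigma=1$ if $A_I=0$. Suppose that $\|G-A_I\|\le\epsilon\le\sigma/2$. Then $\operatorname{rank}G\ge\operatorname{rank}A_I$. If the ranks are equal, then*

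$$|\nu^\top\omega|\le(2\epsilon/\sigma)\|\nu\|\|\omega\|\qquad\forall\,\nu\in\ker A_I^\top,\ \ \omega\in\operatorname{range}G .$$

*Proof.* On $W=(\ker A_I)^\perp$ we have $\|Gw\|\ge\sigma\|w\|/2$, which proves the first claim. If the ranks are equal, then $\omega=Gw$ for some $w\in W$, and $\nu^\top\omega=\nu^\top(G-A_I)w$. □

**Theorem 2.** *For $\mathcal C^1$ constraints, the following are equivalent:*

1. *S-CRSC holds at $x^*$;*
2. *$Z$ and $\Omega$ coincide near $x^*$;*
3. *LEB holds at $x^*$.*

*In particular, S-CRSC is a stable CQ.*

*Proof.* Lemma 1 shows that item 2 implies item 3.

*Item 3 implies items 1 and 2.* For $x$ near $x^*$, let $\bar x$ be a point of $\Omega$ nearest to $x$. By (1) and LEB,

$$|\nu^\top(c(x)-c(\bar x))|\le\epsilon\kappa\|\nu\|\|v(x)\|\qquad\forall\nu\in\ker A^\top. \tag{2}$$

Since $c(\bar x)\in K$, it follows that

$$\nu^\top c(x)\le\epsilon\kappa\|\nu\|\|v(x)\|\qquad\forall\nu\in\Lambda_0. \tag{3}$$

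For $x\in Z$ we may take $\nu=v(x)$. This gives $\|v(x)\|^2\le\epsilon\kappa\|v(x)\|^2$, so $v(x)=0$, and item 2 holds.

Now let $S$ be balanced, $I=E\cup S$, and $y\in Z_S$ near $x^*$. Then $y$ is feasible, $c_I(y)=0$ and $g_{J\setminus S}(y)<0$. Put $G=\nabla c_I(y)^\top$. By Lemma 3, it suffices to exclude $\operatorname{rank}G>\operatorname{rank}A_I$.

In that case, counting dimensions gives a unit vector $\omega=G\xi\in\ker A_I^\top$. Changing its sign if necessary, we assume $(\nu^S)^\top\omega\ge0$. Then $\nu=\omega+\nu^S$ belongs to $\Lambda_0$, and $\nu^\top\omega\ge1$. At $x=y+t\xi$, with $t\downarrow0$, we have

$$c_I(x)=t\omega+o(t),\qquad\|v(x)\|\le\|c_I(x)\|=t+o(t).$$

Dividing (3) by $t$ and passing to the limit gives $1\le\epsilon\kappa(1+\|\nu^S\|)$. This is false for small $\epsilon$.

*Item 1 implies item 2.* Assume $\epsilon H\le1/8$, and take $\delta$ so that Definition 2 and the preceding lemmas apply on $B_\delta(x^*)$. Write $J_>(x)=\{j\in J\mid g_j(x)>0\}$. Suppose that $Z\cap B_\delta(x^*)$ contains infeasible points. Among them choose $z$ for which $Q=J_>(z)$ has the largest cardinality.

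Let $R=\|z-x^*\|$, and choose $N>0$ so that $R/N$ is less than the modulus of every nonzero component of $v(z)$. Let $\hat z$ minimize

$$\varphi(x)=\|x-x^*\|+N\|v(x)-v(z)\|$$

over the compact set $D=\{x\in Z\mid\|x-x^*\|\le R\}$. Since $\varphi(\hat z)\le\varphi(z)=R$, every nonzero component of $v(z)$ remains nonzero in $v(\hat z)$. Thus $\hat z$ is infeasible and, by the maximality of $Q$,

$$J_>(x)=Q\qquad\text{for all }x\in D\text{ close to }\hat z. \tag{4}$$

We now move from $\hat z$ towards $x^*$ inside $Z$. Put $u=x^*-\hat z\neq0$. Apply item 2 of Lemma 1 to the pairs $(\hat z+tu,\hat z)$ and $(x^*,\hat z)$, and use $\tilde c(x^*)=0$. For $t\in(0,1)$ this gives

$$\|\tilde c(\hat z+tu)-(1-t)\tilde c(\hat z)\|\le2\epsilon t\|u\| .$$

By item 3 of that lemma, there is $z_t\in Z$ with $\|z_t-\hat z-tu\|\le t\|u\|/2$. Hence

$$\|z_t-x^*\|\le\|\hat z-x^*\|-t\|u\|/2, \tag{5}$$

and $z_t\in D$. Choose $t_k\downarrow0$ such that $(z_{t_k}-\hat z)/t_k$ converges to some $\xi$.

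By Lemma 2, $\hat z$ lies in the closure of $Z_S$ for a balanced $S$. By continuity, $Q\subseteq S\subseteq J_\ge(\hat z)$. Put $I=E\cup S$ and $G=\nabla c_I(\hat z)^\top$. Rank is lower semicontinuous, so S-CRSC gives $\operatorname{rank}G\le\operatorname{rank}A_I$. Thus the estimate of Lemma 3 applies, with $\eta=2\epsilon/\sigma$.

Write $\omega=G\xi=\omega'+\omega''$, where $\omega'$ is supported in $E\cup Q$ and $\omega''$ in $S\setminus Q$. By (4),

$$\omega'=\lim_{k\to\infty}\frac{v(z_{t_k})-v(\hat z)}{t_k}\in\ker A^\top .$$

For $j\in S\setminus Q$ we have $g_j(\hat z)=0\ge g_j(z_{t_k})$, so $\omega''\le0$. Lemma 3 with $\nu=\omega'$ gives $\|\omega'\|\le\eta\|\omega\|$. With $\nu=\nu^S$ it then gives

$$\|\omega''\|\le-(\nu^S)^\top\omega''=(\nu^S)^\top\omega'-(\nu^S)^\top\omega\le2\eta\|\nu^S\|\|\omega\| .$$

Therefore $\|\omega\|\le\eta(1+2\|\nu^S\|)\|\omega\|$, and $\omega=0$ for small $\epsilon$. So $\|v(z_{t_k})-v(\hat z)\|=o(t_k)$. Together with (5), this yields

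$$\varphi(z_{t_k})\le\varphi(\hat z)-t_k\|u\|/2+o(t_k),$$

contradicting the minimality of $\hat z$.

The final assertion follows from (F1). □

## 4 Reparametrizations under LEB

### 4.1 The canonical reparametrization

Write $J_0=J_0(x^*)$ and fix a basis $B$ of $E\cup J_0$. Define

$$J'=\{j\in J\mid a_j\notin\operatorname{span}\{a_i\}_{i\in B}\},\qquad \Omega'=\{x\mid c_B(x)=0,\ g_{J'}(x)\le0\},\qquad d=n-|B|. \tag{6}$$

Up to the choice of $B$, this system is determined by the constraints and $x^*$. We call it the *canonical reparametrization*. The next estimate controls the constraints that it discards.

**Lemma 4.** *Suppose that LEB holds at $x^*$. There is a constant $C$, depending only on $A$, with the following property. Let $\{a_i\}_{i\in B'}$ be linearly independent, and let $a_k$ lie in its span. If $x$ is near $x^*$ and a point $\bar x\in\Omega$ nearest to $x$ satisfies $c_{B'}(\bar x)=0$, then*

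$$|c_k(x)-c_k(\bar x)|\le C\|c_{B'}(x)\|+C\epsilon\kappa\|v(x)\| .$$

*Proof.* Write $a_k=\sum_{i\in B'}\alpha_ia_i$ and apply (2) to $\nu=e_k-\sum_{i\in B'}\alpha_ie_i$, where the $e_i$ are the coordinate vectors. □

**Theorem 3.** *Suppose that the constraints are $\mathcal C^1$ and that LEB, equivalently S-CRSC, holds at $x^*$. Then, for every feasible $y$ near $x^*$:*

1. *$\Omega'$ is a reparametrization of $\Omega$ around $y$, and it satisfies LEB at $y$;*
2. *$\dim L_\Omega(y)\le d$, with equality if and only if $\Omega'$ satisfies MFCQ at $y$.*

*Moreover, $x^*$ is MFCQ-reducible if and only if $\Omega'$ satisfies MFCQ at $x^*$.*

*Proof.* By the definition of $J_0$, we have $\Omega\subseteq\Omega'$ near $x^*$. In particular, $c_B(\bar x)=0$ for $x$ near $x^*$.

Since $c(\bar x)\in K$, we have $|v_k(x)|\le|c_k(x)-c_k(\bar x)|$ for every $k$. Apply Lemma 4 to each $k\notin J'$, add the estimates, and absorb the terms containing $\epsilon$. For some $C'$ we obtain

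$$\|v(x)\|\le C'\big(\|c_B(x)\|+\|g_{J'}(x)_+\|\big).$$

Hence $\Omega'=\Omega$ near $x^*$, and the system $\Omega'$ satisfies LEB.

For $j\in J_0$, the function $g_j$ vanishes on $\Omega$ near $y$. So $\nabla g_j(y)$ is orthogonal to $T_\Omega(y)$, which equals $L_\Omega(y)$ by (F1). Thus $j\in J_-(y)$, and item 1 follows.

By ACQ for both systems, $L_\Omega(y)=L_{\Omega'}(y)$. This cone lies in the $d$-dimensional space $W=\ker\nabla c_B(y)^\top$. If $\Omega'$ satisfies MFCQ at $y$, the cone has dimension $d$ by (F2).

Conversely, if the cone has dimension $d$, it has an interior point $\xi$ relative to $W$. For $j\in J'$, the gradients indexed by $B\cup\{j\}$ are linearly independent at $x^*$, and hence at $y$. So $\nabla g_j(y)$ is a nonzero functional on $W$. It follows that $\nabla g_j(y)^\top\xi<0$ for all $j\in J'\cap J(y)$, which is MFCQ. This proves item 2.

Finally, suppose that some reparametrization satisfies MFCQ at $x^*$. Its $q$ equalities have indices in $E\cup J_0$ and independent gradients, so $q\le|B|$. By (F1) and (F2), $\dim L_\Omega(x^*)=n-q\ge d$, and item 2 applies. The converse follows from item 1. □

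### 4.2 Relationship with C-CRSC

We call a balanced set $S$ *rigid* if, for some basis $B'$ of $E\cup S$, the rank of $\nabla c_{E\cup S}$ is constant on $M_{B'}$ near $x^*$.

**Lemma 5.**

1. *Let $B'$ be a basis of an index set $I$. The rank of $\nabla c_I$ is constant on $M_{B'}$ near $x^*$ if and only if $c_I=0$ on $M_{B'}$ near $x^*$.*
2. *Every rigid set is contained in $J_0$.*
3. *If $J_-(x^*)$ is rigid, then LEB holds at $x^*$.*

*Proof.* Constant rank on $M_{B'}$ means that every $\nabla c_k$, $k\in I$, lies in the span of $\nabla c_{B'}$ there. Equivalently, the restriction of $c_k$ to $M_{B'}$ has zero differential. Since $c_k(x^*)=0$, item 1 follows.

Let $S$ be rigid, with basis $B'$, and put $I=E\cup S$. By the inverse function theorem, $d(x,M_{B'})\le C\|c_{B'}(x)\|$ near $x^*$ for some $C$. At a nearest point of $M_{B'}$ we have $c_I=0$, so (1) gives

$$|\nu^\top c(x)|\le\epsilon C\|\nu\|\|c_I(x)\|\qquad\text{for all }\nu\in\ker A^\top\text{ supported in }I. \tag{7}$$

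Taking $\nu=\nu^S$, we find

$$\sum_{j\in S}\max\{-g_j(x),0\}\le(\nu^S)^\top(v(x)-c(x))\le\|\nu^S\|\big(\|v(x)\|+\epsilon C\|c_I(x)\|\big).$$

For small $\epsilon$, this yields

$$\|c_I(x)\|\le2(1+\|\nu^S\|)\|v(x)\|. \tag{8}$$

Hence $c_I=0$ on $\Omega$ near $x^*$, which proves item 2.

If $S=J_-(x^*)$ and $x\in Z$, then $v(x)\in\Lambda_0$ is supported in $I$. From (7) with $\nu=v(x)$ and (8) we get

$$\|v(x)\|^2\le2\epsilon C(1+\|\nu^S\|)\|v(x)\|^2 .$$

So $Z=\Omega$ near $x^*$, and Theorem 2 gives item 3. □

**Corollary 1.** *C-CRSC strictly implies S-CRSC. Under C-CRSC, $J_0=J_-(x^*)$, LEB holds, and $\Omega'$ satisfies MFCQ at $x^*$.*

*Proof.* Let $\mathcal I$ be as in Definition 1. Extend a basis $B''$ of $\mathcal I$ to a basis $B'$ of $E\cup J_-(x^*)$. By condition (a) and Lemma 5, $c_{\mathcal I}=0$ on $M_{B''}\supseteq M_{B'}$ near $x^*$. Condition (c) now says that $J_-(x^*)$ is rigid.

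Lemma 5 gives LEB, hence S-CRSC, and also $J_-(x^*)\subseteq J_0$. The reverse inclusion was shown in the proof of Theorem 3. The span of $L_\Omega(x^*)$ is $\ker A_{E\cup J_-(x^*)}$, which therefore has dimension $d$. Theorem 3 gives MFCQ. Strictness is Example 2. □

## 5 Analytic constraints

In Theorem 3, the number $d$ depends on the constraints and is only an upper bound for the dimension of $\Omega$. We now show that for analytic constraints it is the dimension of $\Omega$ at every nearby feasible point.

The first step needs only $\mathcal C^1$ data. Recall that, under LEB, $Z=\Omega$ near $x^*$. So generic points are dense in $\Omega$ there, and their active sets are balanced.

**Lemma 6.** *Suppose that LEB holds at $x^*$. Let $y\in\Omega$ be a generic point near $x^*$, let $I=E\cup J(y)$, and let $B'$ be a basis of $I$. Then $c_I=0$ on a neighbourhood of $y$ in $M_{B'}$.*

*Proof.* Let $x\in M_{B'}$ be close to $y$. A nearest feasible point $\bar x$ is also close to $y$, so $c_I(\bar x)=0$ by genericity. The inequalities outside $I$ are strict at $x$, so $\|v(x)\|\le\|c_I(x)\|$. Lemma 4 gives

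$$|c_k(x)|\le C\epsilon\kappa\|c_I(x)\|\qquad\forall k\in I .$$

For small $\epsilon$, this forces $c_I(x)=0$. □

The manifolds $M_{B'}$ all pass through $x^*$. This lets analytic continuation carry the conclusion of Lemma 6 from $y$ back to $x^*$.

**Theorem 4.** *Suppose that $h$ and $g$ are real analytic near $x^*$ and that LEB holds at $x^*$. Let $B$, $\Omega'$ and $d$ be as in (6). There is $\delta>0$ such that the following statements hold for $U=\Omega\cap B_\delta(x^*)$.*

1. *$J_0$ is the largest rigid set, and $J_0(y)=J_0$ for all $y\in U$. In $B_\delta(x^*)$, the equations $h(x)=0$, $g_{J_0}(x)=0$ define the $d$-dimensional analytic manifold $M_B$.*

2. *The points of $M_B\cap B_\delta(x^*)$ at which $g_j<0$ for all $j\notin J_0$ form a dense subset of $U$. In particular, $\dim_y\Omega=d$ for all $y\in U$.*

3. *For $y\in U$, the following are equivalent:*
   - *(a) $\Omega'$ satisfies MFCQ at $y$;*
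   - *(b) $y$ is MFCQ-reducible;*
   - *(c) near $y$, the set $\Omega$ has some $\mathcal C^1$ description satisfying MFCQ at $y$;*
   - *(d) $\dim T_\Omega(y)=\dim_y\Omega$.*

4. *For $0\le k<d$, the set $\Sigma_k=\{y\in U\mid\dim L_\Omega(y)\le k\}$ has dimension at most $k-1$. Hence the points of $U$ where $\Omega'$ violates MFCQ form a relatively closed set, which is empty if $d\le1$ and has dimension at most $d-2$ otherwise.*

*Proof.* For each balanced $S$ and each basis $B'$ of $E\cup S$, choose a connected open neighbourhood $N_{B'}$ of $x^*$ in $M_{B'}$. Take it small enough to be an analytic manifold on which $c$ is analytic.

There are finitely many such bases. So we can choose $\delta$ such that $M_{B'}\cap B_\delta(x^*)\subseteq N_{B'}$ for all of them. We also require that $g_{J_0}=0$ on $U$, that $Z=\Omega$ in $B_\delta(x^*)$, and that Lemmas 2 and 6 and Theorem 3 apply on this ball.

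*Items 1 and 2.* Let $y\in U$ be generic, put $S=J(y)$, and let $B'$ be any basis of $E\cup S$. By Lemma 2, $S$ is balanced. By Lemma 6, $c_{E\cup S}$ vanishes on a nonempty open subset of $N_{B'}$. By the identity theorem, it vanishes on all of $N_{B'}$.

Lemma 5 shows that $S$ is rigid and that $S\subseteq J_0$. Since $g_{J_0}(y)=0$, we conclude that

$$J(y)=J_0\qquad\text{for every generic }y\in U. \tag{9}$$

Generic points exist in $U$, so $J_0$ is rigid. It is the largest rigid set by Lemma 5. Taking $B'=B$ above shows that $c_{E\cup J_0}=0$ on $M_B\cap B_\delta(x^*)$.

Consequently, the points described in item 2 are feasible and form an open subset of $M_B$. By (9) they include the generic points of $U$, so they are dense in $U$. As $U\subseteq M_B$, we get $\dim_y\Omega=d$ for every $y\in U$. Density also shows that no $g_j$ with $j\notin J_0$ vanishes on a neighbourhood of $y$ in $\Omega$. Thus $J_0(y)=J_0$.

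*Item 3.* Statement (a) implies (b) by Theorem 3, and (b) trivially implies (c). By (F2), (c) implies (d). If (d) holds, then ACQ and item 2 give $\dim L_\Omega(y)=d$, and (a) follows from Theorem 3.

*Item 4.* Let $N\subseteq\Sigma_k$ be a nonempty embedded $\mathcal C^1$ submanifold of dimension $s$. Choose $y\in N$ minimizing $|J(y)|$. Then $J(\cdot)$ is constant on $N$ near $y$.

The tangent space $T_N(y)$ is contained in $L_\Omega(y)$, so $s\le k$. Suppose that $s=k$. Then $L_\Omega(y)=T_N(y)$.

Since $\dim_y\Omega=d>s$, there are points $x^l\in\Omega\setminus N$ converging to $y$. The manifold $N$ is locally closed, so for large $l$ there is a point $y^l\in N$ nearest to $x^l$, and $y^l\to y$. The unit vectors

$$\xi^l=\frac{x^l-y^l}{\|x^l-y^l\|}$$

are orthogonal to $T_N(y^l)$. Along a subsequence they converge to a unit vector $\xi\perp T_N(y)$.

For large $l$ we have $c_{E\cup J(y)}(y^l)=0$, while $x^l$ is feasible. The mean value theorem then gives $\xi\in L_\Omega(y)=T_N(y)$, a contradiction. Hence $s\le k-1$.

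By Theorem 3, the set where $\Omega'$ violates MFCQ is $\Sigma_{d-1}$ if $d\ge1$, and is empty if $d=0$. It is relatively closed because MFCQ is stable. □

The sets $\Sigma_k$ are semianalytic, because the dimension of a polyhedral cone is a semialgebraic function of the matrix defining it. Item 4 therefore bounds their usual dimension.

Item 1 identifies the inequalities that behave as equalities through finitely many constant rank conditions. Item 3 shows that, among analytic descriptions satisfying LEB, MFCQ-reducibility depends only on the set $\Omega$.

**Corollary 2.** *Suppose that $h$ and $g$ are real analytic and that LEB holds at $x^*$. Then $x^*$ is MFCQ-reducible in each of the following cases:*

1. *$\Omega$ coincides near $x^*$ with a convex set;*
2. *$\Omega$ coincides near $x^*$ with a set described by $\mathcal C^1$ constraints satisfying MFCQ at $x^*$, for instance a $\mathcal C^1$ submanifold;*
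3. *$\dim_{x^*}\Omega\le1$.*

*Proof.* A convex set and its tangent cones have the same dimension, so the first case follows from item 3(d) of Theorem 4. The second case is item 3(c), and the third follows from item 4. □

The structure is also global.

**Corollary 3.** *Suppose that $h$ and $g$ are real analytic on $\mathbb R^n$, that $\Omega$ is nonempty and connected, and that LEB holds at every feasible point. Then:*

1. *$\Omega$ has the same dimension $d$ at all its points;*
2. *each inequality either vanishes identically on $\Omega$ or is strict on a dense open subset of $\Omega$;*
3. *the points that are not MFCQ-reducible form a closed set, which is empty if $d\le1$ and has dimension at most $d-2$ otherwise.*

*Proof.* By Theorem 4, $J_0(y)$ and $\dim_y\Omega$ are locally constant on $\Omega$, and hence constant. The remaining statements are local and follow from the same theorem. □

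We finish by showing that the dimension bounds are attained and that neither hypothesis of Theorem 4 can be relaxed in the natural way.

**Example 4** (the bounds in item 4 are sharp). *Let $1\le k<d$. In the variables $(x,s,w)\in\mathbb R^{d-k}\times\mathbb R\times\mathbb R^{k-1}$, impose $0\le x_i\le s^2$ for all $i$. LEB holds as in Example 1, and $\Omega$ has dimension $d$. At the points $(0,0,w)$ the linearized cone has dimension $k$. These points form a set of dimension $k-1$.*

**Example 5** (analytic cannot be replaced by $\mathcal C^\infty$). *Let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise. In $\mathbb R^2$, consider the four inequalities*

$$\pm x_1-\psi(x_2)\le0,\qquad\pm x_1-\psi(-x_2)\le0 .$$

*The feasible set is the line $x_1=0$, and LEB holds since $|x_1|\le\|v(x)\|$. No constraint vanishes on $\Omega$ near the origin, so a reparametrization around the origin contains no equality. By (F2), it cannot satisfy MFCQ. Thus the origin is not MFCQ-reducible, although $\Omega$ is a line. Here $J_0=\emptyset$ and $d=2$, and all four items of Theorem 4 fail.*

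**Example 6** (LEB cannot be replaced by ACQ at every feasible point). *Consider the polynomial system of Example 3. At the origin, both the tangent cone and the linearized cone equal $\mathbb R\times\{0\}$. For $s\ne0$, the active gradients satisfy $\nabla g_3=-s^2\nabla g_1$ at $(s,0)$ and $\nabla g_3=-s^2\nabla g_2$ at $(s,s^2)$. So ACQ holds on all of $\Omega$.*

*We have $\dim T_\Omega(0)=\dim_0\Omega=1$. Yet $J_0=\emptyset$, and the argument of Example 5 shows that the origin is not MFCQ-reducible.*

## 6 Conclusions

For $\mathcal C^1$ constraints, the rank hypothesis that gives LEB in [2] can be weakened to S-CRSC, and no further, since S-CRSC is equivalent to LEB. This condition does not imply MFCQ-reducibility, as Example 1 shows. It does provide a reparametrization that satisfies MFCQ at the reference point whenever any reparametrization does.

For analytic constraints satisfying LEB, that reparametrization succeeds at every nearby point where the geometry of $\Omega$ allows a description satisfying MFCQ. This covers all nearby feasible points outside a set of codimension two.

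Our characterization of $J_0$ uses finitely many rank conditions, but each is imposed along a manifold. We do not know how to test them reliably from approximate data, which would be needed to compute the canonical reparametrization inside an algorithm.

## References

[1] R. A. Abrams and L. Kerzner. A simplified test for optimality. *Journal of Optimization Theory and Applications*, 25:161–170, 1978.

[2] R. Andreani, M. da Rosa, and L. D. Secchin. Reparametrization of feasible sets: new constraint qualifications for nonlinear programming and their properties. *Optimization Online*, January 2025. Revised in February 2026 as *A new constant-rank-type condition related to MFCQ and local error bounds*. We follow the numbering of the first version.

[3] R. Andreani, G. Haeser, M. da Rosa, and T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.

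[4] R. Andreani, G. Haeser, L. M. Mito, and H. Ramírez. A minimal face constant rank constraint qualification for reducible conic programming. arXiv:2304.13881, 2023.

[5] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. *Optimization Online*, July 2025, revised July 2026.

[6] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM Journal on Optimization*, 22(3):1109–1135, 2012.

[7] R. Behling and A. Iusem. The effect of calmness on the solution set of systems of nonlinear equations. *Mathematical Programming*, 137:155–165, 2013.

[8] A. Ben-Israel. A modified Newton-Raphson method for the solution of systems of equations. *Israel Journal of Mathematics*, 3:94–98, 1965.

[9] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

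[10] J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society, Series A*, 30:369–380, 1981.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[12] S. Lu. Implications of the constant rank constraint qualification. *Mathematical Programming*, 126(2):365–392, 2011.

[13] L. Minchenko. Note on Mangasarian–Fromovitz-like constraint qualifications. *Journal of Optimization Theory and Applications*, 182(3):1199–1204, 2019.

[14] J.-J. Moreau. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *Comptes Rendus de l'Académie des Sciences de Paris*, 255:238–240, 1962.

[15] S. M. Robinson. Extension of Newton's method to nonlinear functions with values in a cone. *Numerische Mathematik*, 19:341–347, 1972.
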